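# On the number of sum problems needed for k-max-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorski and Ruzika minimize the $k$th largest cost coefficient of a feasible solution by solving $O(\log n)$ sum problems with binary weights. We admit integer weights of absolute value at most $W$. For feasible solutions of a common cardinality $m>k$ that are accessible only through a solver for sum problems, we determine the worst-case number of calls up to a constant factor, for all $n>m$ and all $W$. The algorithm is deterministic, and the lower bound also holds for randomized algorithms. With weights up to $2^n$, $k$ calls suffice, and exactly $k$ are needed if $n-m$ is large in terms of $k$. With weights up to $n$, $O(\log n/\log\log n)$ calls suffice if $m-k\le\sqrt{\log n}$. With binary weights, bisection is optimal in the worst case. However, for a uniformly random cost order and a solver that does not see the costs, $O(\log m+\log\log n)$ binary calls suffice in expectation.

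*Keywords:* Combinatorial optimization; k-max objective; Bottleneck problem; Oracle complexity

## 1. Introduction

Let $E=\{e_1,\dots,e_n\}$ be a ground set with costs $c(e_1)\le\dots\le c(e_n)$. Let $F$ be a non-empty family of $m$-element subsets of $E$, and let $1\le k\le m<n$. For $S\in F$, write $\kappa(S)$ for the $k$th largest index of an element of $S$. The *k-max problem* is

$$(k\text{MAX})\qquad \min_{S\in F}\ c(e_{\kappa(S)}).$$

It suffices to minimize $\kappa(S)$. We ask how many *sum problems*

$$\mathrm{SP}(w)\qquad \min_{S\in F}\ w(S),\qquad w(S):=\sum_{e\in S}w(e),$$

have to be solved for this purpose. A *call* hands integer weights with $|w(e)|\le W$ to a solver, which returns some optimal solution. Here $W\ge1$, and $W=\infty$ stands for arbitrary real weights. Let $T_W\ge n$ bound the time of a call.

Gorski and Ruzika [1] introduced ($k$MAX) and solved it by bisection in time $O(T\log n)$, where $T$ is the time for a sum problem with binary weights. Their method extends the threshold method for the bottleneck case $k=1$ [2]. Later work treats several objectives [3] and path problems [4]. We know of no earlier improvement of the general bound for $k\ge2$, and of no lower bound that allows non-binary weights.

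For $k=1$ more is known. Exponentially growing weights turn a bottleneck problem into a single sum problem [5,6]. The costs can also be grouped into classes, after which only the critical class is refined [7–9]. We use both ideas, and for $k=1$ our upper bound amounts to their combination. For $k\ge2$ such weights mainly penalize the $k-1$ elements that the objective ignores, so a call may fail to locate the optimum. We choose the weights so that each failure reduces a second measure of progress. Balancing two measures in this way resembles Radzik's analysis of Newton's method for fractional problems [10].

To state the result, take logarithms to base 2 and put

$$N=n-m+1,\qquad L=\log N,\qquad \ell=\max\{1,\min\{m-k,\,n-m\}\},$$

$$A=2+\frac{\log L}{\log(1+\ell/L)},\qquad B=2+\frac{\log W}{\log(1+\ell)},$$

$$\Phi=\min\Big\{k,\ \frac{L}{\log A}\Big\}+\frac{L}{\log B}.\tag{1}$$

The last term is zero for $W=\infty$. We prove that **$O(\Phi)$ calls suffice** (Theorem 3). If $k<m$ and $F$ is accessible only through calls, then **$\Omega(\Phi)$ calls are necessary**, even with randomization (Theorem 8). The implied constants are absolute. Table 1 lists some special cases.

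**Table 1.** The optimal number of calls for $n\ge2m$ and $k<m$.

| Weight bound $W$ | Further assumptions | Number of calls |
|---|---|---|
| $1$ | none | $\Theta(\log n)$ |
| at least $2^n$ | $m-k\ge\log^2 n$ | $\Theta(\min\{k,\log n\})$ |
| $n^{\lceil\log n\rceil}$ | $k\le\log n/\log\log n$ | $\Theta(\log n/\log\log n)$ |
| $n$ | $m-k\le\sqrt{\log n}$ | $\Theta(\log n/\log\log n)$ |
| at least $n$ | $m=\Theta(\log n)$, $k=\lceil m/2\rceil$ | $\Theta(\log n/\log\log\log n)$ |

We always have $\Phi\le2L$. As $N\to\infty$, we have $\Phi=o(L)$ whenever $W=(1+\ell)^{\omega(1)}$ and, in addition, $k=o(L)$ or $\ell\le L^{1+o(1)}$. On the other hand, $\Phi=\Theta(L)$ if $W\le(1+\ell)^{O(1)}$, or if $k=\Omega(L)$ and $\ell\ge L^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

The worst-case savings thus require non-binary weights, and the lower bound shows that this is unavoidable for a method that uses only calls. They reduce the time spent in the solver when $T_W$ is comparable to $T$. This need not be the case, as the knapsack example in [1] shows. For random costs, Proposition 5 gives a saving with binary weights.

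## 2. Algorithm

As in [1], let $d_j(e_i)=1$ for $i>j$ and $d_j(e_i)=0$ otherwise. Define the *slack* of $S$ at $j$ by

$$\sigma_j(S)=k-d_j(S).$$

The slack is non-decreasing in $j$, and $\sigma_j(S)\ge1$ holds exactly if $\kappa(S)\le j$. Since $d_j(S)\le\min\{m,n-j\}$, we have

$$\sigma_j(S)\ge-\ell\qquad\text{for } j\ge m-k.\tag{2}$$

The algorithm keeps an interval $(a,b]$ containing the optimal index, and an upper bound $v$ on the slack at $b$. In each iteration it divides the interval into $P$ parts, where $P\ge4$ is an integer parameter. It then combines the corresponding binary weight functions with positive integer multipliers $\lambda_1,\dots,\lambda_P$.

Write $\Lambda$ for the sum of the multipliers, and $\Lambda_{<i}$, $\Lambda_{\ge i}$, etc. for partial sums. The multipliers are given by one of two rules:

$$\lambda_i=P^{P-i}\qquad\text{if } v\ge\ell P^{P+1},\tag{3}$$

$$\lambda_i=1+\lceil \ell\Lambda_{<i}/v\rceil\qquad\text{if } v<\ell P^{P+1}.\tag{4}$$

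**Algorithm 1** (Weighted search for k-max problems)

*Input:* $E$, $c$, $m$, $k$, a solver for sum problems over $F$, and an integer $P\ge4$.
*Output:* An optimal solution of ($k$MAX).

1. Sort $E$ by cost. Set $a\leftarrow m-k$, $b\leftarrow n-k+1$, $v\leftarrow\min\{k,N\}$.
2. Set $j_i\leftarrow a+\lceil i(b-a)/P\rceil$ for $i=0,\dots,P$.
3. Compute the multipliers by (3) or (4), and set $w\leftarrow\sum_{i=1}^P\lambda_i d_{j_i}$.
4. Find an optimal solution $S$ of $\mathrm{SP}(w)$. Set $t\leftarrow\max\{i:\sigma_{j_i}(S)\le0\}$.
5. Find an optimal solution $S'$ of $\mathrm{SP}(d_{j_t})$.
6. If $\sigma_{j_t}(S')\le0$, set $a\leftarrow j_t$, $b\leftarrow j_{t+1}$, $S^*\leftarrow S$ (a *narrowing* iteration).
7. Otherwise set $b\leftarrow j_t$, $v\leftarrow\sigma_{j_t}(S')$, $S^*\leftarrow S'$ (a *descending* iteration).
8. If $b-a>1$, go to line 2. Otherwise return $S^*$.

We begin with correctness.

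**Theorem 1.** *Algorithm 1 stops and returns an optimal solution of ($k$MAX). It performs at most $\lceil L/\log P\rceil$ narrowing and at most $k-1$ descending iterations.*

**Proof.** We use the following loop invariant:

$$m-k\le a<b,\qquad \max_{Z\in F}\sigma_a(Z)\le0,\qquad 1\le\max_{Z\in F}\sigma_b(Z)\le v.$$

Moreover, $\sigma_b(S^*)\ge1$ holds after every iteration.

*Initialization.* Every $Z\in F$ has $m-k<\kappa(Z)\le n-k+1$. Also $\sigma_b(Z)\le k$, and $d_b(Z)\ge m-b$ gives $\sigma_b(Z)\le N$.

*Maintenance.* The index $t$ exists because $j_0=a$. The solution $S'$ maximizes the slack at $j_t$.

In a narrowing iteration this maximum is at most zero. Hence $j_t<b$ and $t<P$. The choice of $t$ gives $\sigma_{j_{t+1}}(S)\ge1$, and so $j_t<j_{t+1}$. The bound $v$ remains valid because the slack is monotone.

In a descending iteration the maximum is positive, so $j_t>a$. It becomes the new value of $v$.

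*Termination.* Initially $b-a=N$, and this difference never grows. A narrowing iteration replaces it by at most $\lceil(b-a)/P\rceil$. A descending iteration decreases the positive integer $v\le k$, by Lemma 2 below, whose proof uses only the invariant. Both bounds on the number of iterations follow. At the end, $\kappa(S^*)\le b=a+1\le\kappa(Z)$ for all $Z\in F$. □

**Lemma 2.**

(a) *The weights in line 3 lie between $0$ and $\Lambda\le(1+\ell)^{P^2}$. Under rule (4), also $\Lambda\le2P(1+\ell/v)^P$.*

(b) *Suppose a descending iteration replaces $v$ by $v'$. Then $v'\le2v/P$ under rule (3), and $v'\le(1-1/\Lambda)v$ under rule (4).*

**Proof.** (a) Under (3) we have $\Lambda<P^P\le2^{P^2}$. Under (4) we have

$$\Lambda_{\le i}\le(1+\ell)\Lambda_{<i}+1\qquad\text{and}\qquad \Lambda_{\le i}\le(1+\ell/v)\Lambda_{<i}+2.$$

These give $\Lambda\le(1+\ell)^P$ and $\Lambda\le2P(1+\ell/v)^P$, respectively.

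(b) Here $t\ge1$. The solution $S$ maximizes $\sum_i\lambda_i\sigma_{j_i}$ over $F$. Its slack at $j_i$ is at most $0$ for $i\le t$ and at most $v$ for $i>t$. The slack of $S'$ is at least $-\ell$ for $i<t$, by (2), and at least $v'$ for $i\ge t$. Comparing the two solutions yields

$$v'\Lambda_{\ge t}\le\ell\Lambda_{<t}+v\Lambda_{>t}.\tag{5}$$

Under (3) we have $\Lambda_{\ge t}=1+P\Lambda_{>t}$, so $v'\le\ell P^P+v/P\le2v/P$. Under (4) we have $\ell\Lambda_{<t}\le v(\lambda_t-1)$. The right-hand side of (5) is then at most $v(\Lambda_{\ge t}-1)$, so $v'\le(1-1/\Lambda)v$. □

It remains to choose $P$. Arithmetic operations are counted at unit cost.

**Theorem 3.** *Let $1\le k\le m<n$ and $1\le W\le\infty$. Problem ($k$MAX) can be solved deterministically with $O(\Phi)$ calls whose weights are non-negative integers not exceeding $W$. The running time is $O(n\log n+\Phi T_W)$.*

**Proof.** Since $\log(1+1/L)\ge1/L$, we have $A\le2+L\log L$. In particular $\Phi=\Omega(1)$. Put $C=\min\{A,B\}$. We give one method with $O(k+L/\log B)$ calls and one with $O(L/\log C)$ calls. The smaller of these bounds is $O(\Phi)$.

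By Lemma 2(a), Algorithm 1 respects the weight bound whenever $P^2\le B-2$. Bisection [1] over the $N$ possible indices needs $O(L)$ binary calls.

*First bound.* If $B<18$, use bisection. Otherwise take $P=\min\{\lfloor\sqrt{B-2}\rfloor,N+2\}$ and apply Theorem 1.

*Second bound.* If $C<4^8$, use bisection. Otherwise take $P=\lfloor C^{1/8}\rfloor\ge4$. In this case $L>2$, and hence $A\le L^2$. We obtain

$$P^2\le(C-2)/8,\qquad P\le L^{1/4},\qquad 1+\ell/L=L^{1/(A-2)}\le L.\tag{6}$$

There are $O(L/\log P)$ narrowing iterations. We classify the descending iterations by the value of $v$ at their start.

Case 1: $v\ge\ell P^{P+1}$. Each such iteration divides $v$ by at least $P/2\ge\sqrt P$. As $1\le v\le N$, there are at most $2L/\log P$ of them.

Case 2: $v\le L/P$. Each such iteration decreases the integer $v$, so there are at most $L/P$ of them.

Case 3: $L/P<v<\ell P^{P+1}$. Lemma 2(a), Bernoulli's inequality and (6) give

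$$\Lambda\le2P(1+P\ell/L)^P\le2P(1+\ell/L)^{P^2}\le2PL^{1/8}.$$

By Lemma 2(b), each such iteration decreases $\ln v$ by at least $1/(2PL^{1/8})$. In this case $\ln v$ ranges over an interval of length $\ln(P^{P+2}\ell/L)=O(P\log L)$. The number of these iterations is therefore

$$O(P^2L^{1/8}\log L)=O(L^{5/8}\log L)=O(L/\log P).$$

Since $\log P=\Theta(\log C)$, the second bound follows. For both choices $P=O(n)$, so an iteration needs $O(n)$ operations besides its two calls. □

For large weights, the constant in front of $k$ can be reduced to one.

**Proposition 4.** *If $W\ge2^n$, then $k$ calls suffice to solve ($i$MAX) for all $i=1,\dots,k$.*

**Proof.** Let $\kappa_i$ be the least possible value of the $i$th largest index of a feasible solution, and let $\kappa_0=n+1$. Suppose $\kappa_{i-1}$ is known, and put $b=\kappa_{i-1}-1$. Every $S\in F$ has $d_b(S)\ge i-1$. Since $\kappa_i<\kappa_{i-1}$, equality holds for every solution attaining $\kappa_i$.

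Use the weights $w(e_j)=2^{\min\{j,b+1\}}$. An optimal solution of $\mathrm{SP}(w)$ first minimizes $d_b$, and so has $d_b=i-1$. Subject to this, it minimizes its largest index not exceeding $b$. That index is its $i$th largest, so the solution attains $\kappa_i$. □

This proof only needs $|S|\ge k$ for all $S\in F$. Each call is a binary sum problem with ties broken by a bottleneck objective, so large numbers can sometimes be avoided. Consider, for example, paths between two vertices of a digraph with $n$ arcs, where every such path has at least $k$ arcs. One computes the $d_b$-distances from the source in linear time and keeps the tight arcs. One then finds a bottleneck path among them in time $O(n\log^*n)$ [7], treating the arcs with $d_b=1$ as cheapest. No sorting is needed. The total time is $O(kn\log^*n)$, compared with $O(n\log n)$ for bisection.

With binary weights alone, one can still save calls on average.

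**Proposition 5.** *Let $n\ge4$. Fix $F$, $k$, and a solver whose answer depends only on the weight function on $E$. Then order $E$ uniformly at random, for example by drawing independent costs from a common continuous distribution. Problem ($k$MAX) can be solved exactly with an expected number of $O(\log m+\log\log n)$ binary calls.*

**Proof.** Put $\varepsilon=1/(m^2\log n)$. Starting at $a=0$, divide $(0,n]$ into consecutive cells $(a,b]$ with $b=\min\{n,\,a+\max\{1,\lfloor\varepsilon a\rfloor\}\}$. There are $K=O(\varepsilon^{-1}\log n)$ cells. Bisection over their endpoints finds the cell containing the optimal index with $O(\log K)=O(\log m+\log\log n)$ calls.

We then *scan* this cell, computing an optimal solution $S_j$ of $\mathrm{SP}(d_j)$ for $j=b,b-1,\dots,a$. One call gives $S_b$. If $e_j\notin S_j$, we may take $S_{j-1}=S_j$. Otherwise we make a further call. The output is $S_j$ for the least $j$ with $d_j(S_j)<k$.

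For the analysis, imagine scanning every cell, and let $H_i$ be the number of further calls in cell $i$. The solution $S_j$ is determined by $e_{j+1},\dots,e_n$. Given these elements, $e_j$ is uniform among the remaining $j$ elements, so it lies in $S_j$ with probability at most $m/j$. A cell with at least two indices has $b-a\le\varepsilon a$. Summing over its pairs of indices gives $\mathbb E\binom{H_i}{2}\le(\varepsilon m)^2$. Hence

$$\mathbb E\max_iH_i\le1+\sum_i\mathbb E\binom{H_i}{2}\le1+K\varepsilon^2m^2=O(1).\qquad\square$$

## 3. A worst-case example

We now construct instances on which Theorem 3 and Proposition 4 cannot be improved. Throughout, $c(e_i)=i$. The lower bound follows the standard method of testing deterministic algorithms on a random instance [11].

We first build instances with auxiliary parameters $n',m',k'$. Let $p\ge2$ and $D,r\ge1$ be integers, and put $m'=2r+k'-1$. The objective is then the $2r$th smallest index. There are two types of instances:

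- In *type I*, $k'=D+y$ for an integer $y\ge1$.
- In *type II*, $k'=1$ and $W<\infty$.

The ground set is $X\cup Y$, where all of $X$ precedes all of $Y$. Each of $X$ and $Y$ consists of consecutive blocks of $m'$ elements, indexed in lexicographic order by the words in $\{1,\dots,p\}^{D+1}$. In type II the blocks of $Y$ are empty instead. Thus $n'\le2m'p^{D+1}$.

Fix a word $z=z_1\cdots z_{D+1}$. Let $X^t$ and $Y^t$ be the unions of those blocks of $X$ and $Y$ whose words begin with $z_1\cdots z_t$. For $0\le t\le D$ put

$$G_t=\{S\subseteq X^t\cup Y^t:\ |S|=m',\ |S\cap X|\le2r+D-t\}.$$

For $1\le t\le D$, let $F_t$ consist of those $S\in G_{t-1}$ that have at most $2r-1$ elements up to and including the last element of $X^t$. Let $S_z$ consist of the first $2r$ elements of $X^{D+1}$ and the first $k'-1$ elements of $Y^{D+1}$. The feasible set is

$$F=F_1\cup\dots\cup F_D\cup F_{D+1},\qquad F_{D+1}=\{S_z\}.$$

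The unique optimal solution is $S_z$. Its $2r$th smallest element lies in $X^{D+1}$, so the optimal value determines $z$. For $t\le D$, the families $F_t$ and $G_t$ depend only on $z_1,\dots,z_t$, and

$$F_{t+1}\cup\dots\cup F_{D+1}\subseteq G_t.\tag{7}$$

Given $w$, the solver takes the least $t$ for which $F_t$ contains an optimal solution of $\mathrm{SP}(w)$. It returns the lexicographically first such solution in $F_t$.

Fix $w$, a level $t\le D$ and the digits $z_1,\dots,z_{t-1}$. Call a digit $i$ *exposed* if the choice $z_t=i$ gives $\min_{S\in G_t}w(S)<\min_{S\in F_t}w(S)$, where $\min\emptyset=\infty$. If $z_t$ is not exposed, then by (7) the answer of the solver depends only on $w$ and $z_1,\dots,z_t$. The next lemma shows that few digits are exposed, even if $w$ is not monotone or takes negative values.

**Lemma 6.** *The number of exposed digits is at most*

$$\Big\lceil\frac Dy\Big\rceil+\Big\lceil\frac{D+1}{r}\Big\rceil^2\Big(2+\frac{\log(D+1)}{\log(1+r/D)}\Big)$$

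*in type I, for arbitrary real weights. In type II it is at most $2+\log(2W)/\log(1+r)$.*

**Proof.** Write $X_i,Y_i$ for the sets $X^t,Y^t$ that arise from $z_t=i$. Let $\alpha_i$ be the $r$th smallest weight in $X_i$. In type I put $\delta=D$ and $g=\lceil(D+1)/r\rceil$. In type II put $\delta=g=1$.

Let $i$ be exposed, and let $S$ minimize $w$ over the corresponding family $G_t$. Then $S\in G_{t-1}\setminus F_t$. Hence $|S\cap X_i|=2r-1+x$ with $1\le x\le\delta$. At least $r+x$ of these elements have weight at least $\alpha_i$. Among them choose disjoint sets $U,U'$ with $|U|=x$ and $|U'|=r$. Since $i$ is exposed, every exchange that turns $S$ into a member of $F_t$ strictly increases its weight.

Call a number $\beta$ *available for $i$* if at least $g$ indices $i'>i$ satisfy $\alpha_{i'}\le\beta$. In that case $X_{i+1}\cup\dots\cup X_p$ contains at least $gr\ge x$ elements of weight at most $\beta$. Replacing $U$ by $x$ of them gives a member of $F_t$. Therefore

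$$\beta>\alpha_i.\tag{8}$$

For any $i_0<i$, we may in addition replace $U'$ by the $r$ lightest elements of $X_{i_0}$. The result is again in $F_t$, so

$$\delta(\beta-\alpha_i)>r(\alpha_i-\alpha_{i_0}).\tag{9}$$

In type I we use two more exchanges. We may assume $p>\lceil D/y\rceil$. Let $\tau_j$ be the $y$th smallest weight in $Y_j$. Let $J$ consist of $\lceil D/y\rceil$ indices with the smallest values $\tau_j$, and put $\tau=\max_{j\in J}\tau_j$. Suppose $i\notin J$. The sets $Y_j$ with $j\in J$ are disjoint from $S$ and contain at least $D$ elements of weight at most $\tau$. Replacing $U$ by $x$ of these gives a member of $F_t$, so

$$\tau>\alpha_i.\tag{10}$$

Next, $|S\cap Y_i|=k'-x\ge y$. Thus $S\cap Y_i$ contains an element of weight at least $\tau_i\ge\tau$. Replace this element and $U$ by $x+1\le gr$ elements of $X_{i+1}\cup\dots\cup X_p$ of weight at most $\beta$. This raises $|S\cap X|$ by one, which $G_{t-1}$ permits, and the result lies in $F_t$. Hence $D(\beta-\alpha_i)+\beta-\tau>0$, that is,

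$$\tau-\alpha_i<(D+1)(\beta-\alpha_i).\tag{11}$$

In type II put $J=\emptyset$. For either type, let $H$ be the number of exposed digits outside $J$. We may assume $H\ge1$. By (8), an exposed digit $i$ has fewer than $g$ later indices $i'$ with $\alpha_{i'}\le\alpha_i$. Repeatedly select the first remaining exposed digit outside $J$, and discard these later indices. This yields at least $H/g$ digits along which $\alpha$ strictly increases.

Keep every $g$th of the selected digits, starting with the first, and denote their $\alpha$-values by $\beta_0<\dots<\beta_R$. Then $R+1\ge H/g^2$. Moreover, $\beta_{s+1}$ is available for the digit with value $\beta_s$. If $R=0$, we are done. Otherwise (9) gives

$$\beta_{s+1}-\beta_0>(1+r/\delta)(\beta_s-\beta_0)\qquad(1\le s<R),$$

and consequently

$$(1+r/\delta)^{R-1}\le\frac{\beta_R-\beta_0}{\beta_1-\beta_0}.$$

In type I, (10) and (11) give $\beta_R-\beta_0<\tau-\beta_0<(D+1)(\beta_1-\beta_0)$, so the quotient is less than $D+1$. In type II it is at most $2W$, because the weights are integers in $[-W,W]$. The number of exposed digits is at most $|J|+g^2(R+1)$, and both bounds follow. □

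**Lemma 7.** *Let $h$ bound the number of exposed digits for all admissible weights, levels and prefixes. Let $z$ be uniformly random. An algorithm making at most $q\le D$ calls finds the optimal value with probability at most*

$$\frac1p+\frac{hD}{p(D-q+1)}.$$

**Proof.** Fix the random choices of the algorithm. We reveal the digits of $z$ in order. At each call, we reveal new digits until we meet a digit $z_t$ with $t\le D$ that is not exposed for the weights of this call, or until all $D+1$ digits are known. The revealed digits determine all answers so far, and hence also the next call.

Whether $z_t$ is revealed, and for which weights, is determined by $z_1,\dots,z_{t-1}$. For each $t\le D$, the probability that $z_t$ is revealed and found exposed is therefore at most $h/p$.

Each call before the one that reveals $z_{D+1}$ reveals exactly one unexposed digit, and that call itself reveals none. So if $z_{D+1}$ is revealed, at least $D-q+1$ digits were found exposed. By Markov's inequality, this has probability at most $hD/(p(D-q+1))$. If $z_{D+1}$ is not revealed, the output does not depend on it and is correct with conditional probability at most $1/p$. □

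**Theorem 8.** *Let $1\le k<m<n$ and $1\le W\le\infty$. Consider a randomized algorithm that accesses $F$ only through calls with weight bound $W$. Suppose it finds the optimal value of ($k$MAX) with probability at least $2/3$, for every $F$ and every exact solver.*

(a) *It makes $\Omega(\Phi)$ calls in the worst case.*

(b) *There is an absolute constant $\gamma$ such that, if $n-m\ge(k+1)^{\gamma k}$, it makes at least $k$ calls in the worst case.*

**Proof.** At least one call is necessary, since the feasible sets $\{\{e_1,\dots,e_m\}\}$ and $\{\{e_2,\dots,e_{m+1}\}\}$ have different optimal values.

An instance with $k'\le k$, $m'-k'\le m-k$ and $n'\le N$ can be padded to the parameters $n,m,k$. Add $k-k'$ most expensive elements and $(m-k)-(m'-k')$ cheapest elements to every solution, and fill up the ground set with unused elements. A call for the padded instance is simulated by one call for the original instance. So lower bounds carry over.

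(a) Since $\Phi\le2L$, we may assume that $N$ exceeds a suitable absolute constant. We treat the two terms of (1) separately. For both we use

$$r=\min\{\lceil\ell/2\rceil,\lfloor N^{1/4}\rfloor\},\qquad p=6\lceil h\rceil,\qquad D\le D_0:=\Big\lfloor\frac{L}{4\log p}\Big\rfloor,$$

with $h$ and $D$ specified below and with $k'\le\min\{k,L\}$.

If $D\ge1$, then $m'-k'=2r-1\le m-k$ and $p^{D+1}\le N^{1/2}$. Thus $n'\le2(2N^{1/4}+L)N^{1/2}\le N$, and padding is possible. By Lemma 7, an algorithm with at most $D/2$ calls succeeds with probability at most $1/6+1/3<2/3$. Together with the case $D=0$, this gives the lower bound $\max\{1,D/2\}=\Omega(D+1)$.

*Second term.* We may assume $W<\infty$. Use type II with $h=2+\log(2W)/\log(1+r)$ and $D=D_0$. Since $(1+r)^4\ge1+\ell$, we have $p=O(B)$. Hence $D+1=\Omega(L/\log B)$.

*First term.* Use type I with $D=\min\{\lfloor k/2\rfloor,D_0\}$, $y=D$ and

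$$h=1+\Big\lceil\frac{L+1}{r}\Big\rceil^2\Big(2+\frac{\log(L+1)}{\log(1+r/L)}\Big).$$

This is a valid bound by Lemma 6, because $D\le L$. If $r=\lfloor N^{1/4}\rfloor$, then $r\ge L^2$ and $h=O(1)$. Otherwise $r\ge\ell/2$, which gives

$$\log(1+r/L)\ge\tfrac12\log(1+\ell/L)\qquad\text{and}\qquad \frac Lr\le\frac{4}{\log(1+\ell/L)}=O(A).$$

In either case $p=O(A^3)$. Hence $D+1=\Omega(\min\{k,L/\log A\})$.

(b) We may assume $k\ge2$. Use type I with $r=y=1$ and $D=k-1$, so that $k'=k$ and $m'=k+1$. Lemma 6 gives $h=O(k^4)$. Take $p=6D\lceil h\rceil$. Then $n'\le2(k+1)p^k\le(k+1)^{\gamma k}$ for a suitable $\gamma$, so padding is possible. By Lemma 7, an algorithm with at most $k-1$ calls succeeds with probability at most $1/3$. □

## 4. Future research

For $k<m$, Theorems 3 and 8 show that a general method for ($k$MAX) needs $\Theta(\Phi)$ sum problems. For $W\ge2^n$ and $n-m\ge(k+1)^{\gamma k}$, Proposition 4 and Theorem 8(b) give the exact number $k$. For $k=m$ the upper bound remains valid but is not always tight, since a single call with the weights $w(e_j)=-2^{n-j}$ solves that case. We have not determined the dependence on $W$ for $k=m$, nor whether Proposition 5 is optimal.

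The lower bound does not apply to algorithms that exploit the structure of $F$. It would be interesting to know whether k-max paths in a digraph with $n$ arcs can be found in time $o(n\log n)$ for all $k$.
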